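# First-order Rewritability without Bounded Derivation Depth for Disjunctive Embedded Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite set of tuple-generating dependencies is first-order rewritable if and only if it has bounded derivation depth. Zhang, Zhang and You asked whether this characterization extends to arbitrary ontologies in Ontology-based Conjunctive Query Answering (OCQA). In this paper, we show that it fails for disjunctive embedded dependencies (DEDs), even when rewritability is required for all conjunctive queries and all finite databases over all relation symbols of the rules. Our rule sets consist of Datalog rules and one disjunctive rule that defines inequality. One of them is rewritable in this strong sense, yet defines an ontology that no finite set of DEDs defines with disjunctive chase derivations of bounded height. We also prove that no fixed number of quantifier alternations suffices for the rewritings of such rule sets. Finally, recognizing the rewritable sets of this form is $\Sigma^0_2$-complete, so no algorithm computes their rewritings.

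## 1 Introduction

Query rewriting is one of the main techniques in ontology-based query answering. Given a rule set $\Sigma$ and a query $q$, one looks for a first-order sentence that holds in a database $D$ exactly when $D\cup\Sigma\models q$. For tuple-generating dependencies (TGDs), it is known when this is possible. First-order rewritability coincides with the *bounded derivation depth* property (BDD) [Calì *et al.*, 2012; Gottlob *et al.*, 2014]. Moreover, a union of conjunctive queries always suffices as the rewriting [Rossman, 2008], and backward chaining finds it [König *et al.*, 2015].

Zhang, Zhang and You [2016] proved that disjunctive embedded dependencies (DEDs) define all recursively enumerable OCQA ontologies over disjoint database and query schemas. They also showed that disjunction and equality are needed already for first-order rewritable ontologies. They then asked whether the characterization by BDD generalizes to arbitrary OCQA ontologies.

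The question has two readings. If the auxiliary relation symbols of the rules may not occur in databases, a negative answer follows from an example of Ajtai and Gurevich [1994] for Datalog with inequalities. However, rewritability and BDD are usually understood as properties of a rule set on *all* databases and *all* queries. We call this *full* rewritability. It is much more demanding, because a database can start any recursion halfway and a query can inspect any intermediate result. To our knowledge, no fully rewritable set of DEDs without BDD was known.

In this paper, we construct such sets. They consist of Datalog rules and a single disjunctive rule, and we call sets of this form *Datalog$^{\neq}$ sets* (Section 3). Our main theorem compiles any first-order property of data words into a fully rewritable Datalog$^{\neq}$ set. It implies that each of the three facts about TGDs recalled above fails for DEDs (Section 4):

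1. Some fully rewritable Datalog$^{\neq}$ set defines an ontology that no finite set of DEDs with BDD defines.
2. For every $n$, some fully rewritable Datalog$^{\neq}$ set has a query with no prenex rewriting of at most $n$ quantifier blocks.
3. Full rewritability of Datalog$^{\neq}$ sets is $\Sigma^0_2$-complete. Hence no semi-decidable condition on these sets characterizes it, and no algorithm finds rewritings even when they are promised to exist.

The main ingredient is a labelling of the natural numbers, with ten labels per number, in which every long interval contains a description of its own order (Section 3). The main theorem is proved in Section 5.

## 2 Preliminaries

**Databases and rules.** We follow the conventions of Zhang *et al.* [2016]. An *instance* is a set of facts, a *database* is a finite instance, and $adom(D)$ is the set of constants in $D$. Distinct constants denote distinct elements. A *DED* is a constant-free sentence

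$$\forall\vec x\,\forall\vec y\,\big(\phi(\vec x,\vec y)\to\exists\vec z_1\,\psi_1(\vec x,\vec z_1)\vee\dots\vee\exists\vec z_k\,\psi_k(\vec x,\vec z_k)\big),$$

where the body $\phi$ is a conjunction of relation atoms containing all of $\vec x$, and each $\psi_i$ is a conjunction of relation atoms and equalities. A *Datalog rule* is a DED without disjunction, equality or existential quantifiers. Rule sets are finite, and $sch(\Sigma)$ is the set of relation symbols in $\Sigma$.

For a boolean conjunctive query (BCQ) $q$, we write $D\cup\Sigma\models q$ if $q$ holds in every instance that contains $D$ and satisfies $\Sigma$. We only consider pairs $(D,q)$ in which the constants of $q$ occur in $D$. The *ontology defined by $\Sigma$ over* schemas $(\mathcal D,\mathcal Q)$ is the set of such pairs with $D$ over $\mathcal D$, $q$ over $\mathcal Q$ and $D\cup\Sigma\models q$.

**Rewritings.** A *rewriting* of $q$ under $\Sigma$ over $\mathcal D$ is a first-order sentence $\varphi$, using only constants of $q$, such that $D\cup\Sigma\models q$ iff $D\models\varphi$ for all databases $D$ over $\mathcal D$. Equality is allowed in $\varphi$, and quantifiers range over $adom(D)$.

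**Derivation depth.** A *derivation* of $q$ from $D$ is a finite disjunctive chase tree with root $D$. Each inner node selects a rule and a match of its body, and has one child for each disjunct of the head. The child adds the atoms of that disjunct, using fresh nulls, and identifies terms as its equalities require. A child that would identify two distinct constants is a failed leaf. Every other leaf must satisfy $q$. Such a derivation implies $D\cup\Sigma\models q$.

We say that $\Sigma$ has *BDD for $q$ over $\mathcal D$* if there is a $d$ such that $q$ has a derivation of height at most $d$ from every database $D$ over $\mathcal D$ with $D\cup\Sigma\models q$. For TGDs this is the usual notion, because an atom produced in boundedly many chase rounds depends on boundedly many steps. For disjunctive rules we count steps since parallel rounds say nothing about rewritability: two rounds already suffice to refute 3-colourability.

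**Lemma 1.** *If $\Sigma$ has BDD for a constant-free BCQ $q$ over $\mathcal D$, then there is an $m$ such that every database $D$ over $\mathcal D$ with $D\cup\Sigma\models q$ has a subset $D_0$ of at most $m$ facts with $D_0\cup\Sigma\models q$.*

*Proof.* A derivation of bounded height has boundedly many nodes. Let $D_0$ consist of the facts of $D$ used in the body match at each inner node and in one match of $q$ at each non-failed leaf. The same steps form a derivation from $D_0$. □

**Data words.** A *data word of width $e$* is a nonempty finite sequence of $e$-tuples of constants. The entries of a tuple are the *attributes* of its position. A *factor* is a nonempty contiguous subword. First-order sentences about data words quantify over positions and use the atoms $z\le z'$ and $z.i=z'.j$, where $z.i$ is the $i$-th attribute of $z$.

Two attributes encode a bit by being equal or not, and we use the values $(0,0)$ and $(0,1)$ when we write bits. By assigning a letter to every pattern of several bits, we may let each position carry one letter from any fixed finite alphabet, in addition to its other attributes.

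**Circuit lower bounds.** We use two facts about AND/OR circuits of unbounded fan-in over literals.

- **(C1)** For every $n$ there is a $d$ such that the alternating formulas $\bigvee_{i_1<m}\bigwedge_{i_2<m}\bigvee_{i_3<m}\cdots X_{i_1\dots i_d}$ have no circuits of depth $n$ and size polynomial in $m$ [Sipser, 1983; Håstad, 1986].
- **(C2)** For all $n$ and $c$ and all sufficiently large $T$, the parity of $T$ bits has no circuit of depth $n$ and size $T^c$ [Ajtai, 1983; Furst *et al.*, 1984; Håstad, 1986].

## 3 Fully rewritable rule sets

### 3.1 Some general properties

**Definition 1.** A set $\Sigma$ of DEDs is *fully rewritable* if every BCQ over $sch(\Sigma)$ has a rewriting under $\Sigma$ over $sch(\Sigma)$.

**Definition 2.** A *Datalog$^{\neq}$ set* consists of finitely many Datalog rules and the rule

$$\mathsf{Dom}(x),\mathsf{Dom}(y)\to x=y\vee\mathsf{Neq}(x,y).\tag{1}$$

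For such a set $\Sigma$, the *closure* $\Sigma(D)$ is the least superset of $D$ closed under the rules, where (1) adds $\mathsf{Neq}(a,b)$ for distinct $a,b$ in $\mathsf{Dom}$. The closure satisfies $\Sigma$, has the same active domain as $D$, and is contained in every model of $D\cup\Sigma$. Thus $D\cup\Sigma\models q$ iff $\Sigma(D)\models q$.

For each $R\in sch(\Sigma)$ and each equality pattern of its arguments, fix one ground query $R(\vec c)$ with that pattern. We call these finitely many queries *basic*.

**Proposition 2.** *For a Datalog$^{\neq}$ set $\Sigma$, the following are equivalent.*

1. *$\Sigma$ is fully rewritable.*
2. *Every basic query has a rewriting over $sch(\Sigma)$.*
3. *For each $R\in sch(\Sigma)$, some first-order formula defines, in every database $D$ over $sch(\Sigma)$, the relation $R$ of $\Sigma(D)$.*

*Proof.* Clearly 1 implies 2. Closure commutes with renaming constants. So replacing the constants in the rewritings of the basic queries by variables, and distinguishing equality patterns, gives 3. To obtain 1 from 3, replace each atom of a BCQ by its defining formula. □

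The next example shows the obstacle to finding a fully rewritable set with unbounded recursion.

**Example 1.** Consider the rule $\mathsf{R}(x),\mathsf{Next}(x,y),\mathsf{Ok}(y)\to\mathsf{R}(y)$. One might let other rules derive $\mathsf{Ok}(y)$ only after checking that the database contains a linear order on the path up to $y$. A first-order formula could then use that order to follow the path. But a database over the full schema may list the $\mathsf{Ok}$-facts and omit the order. On such databases the rule computes plain reachability, which is not first-order definable. □

### 3.2 Databases that encode data words

By Example 1, a recursion cannot rely on checks made earlier. The facts that it reads during any stretch of steps should themselves make that stretch definable. A stretch of length $\ell$ reads only $O(\ell)$ facts, while its order relation has about $\ell^2/2$ pairs. We now show how to compress the order on all stretches at once.

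For $x\in\mathbb N$ and $0\le i<6$, the *coordinate* $x^{(i)}$ is obtained from $x$ by setting to zero all binary digits whose index is not congruent to $i$ modulo 6. Write $\oplus$ for bitwise exclusive or. Call a quadruple $(u,v,u',v')\in\mathbb N^4$ *valid* if $u<v$ and $u\oplus v\ge u'\oplus v'$.

**Lemma 3.** *We have $x<y$ iff there is an $i<6$ such that $(x^{(i)},y^{(i)},x^{(j)},y^{(j)})$ is valid for all $j<6$.*

*Proof.* If $x=y$, both sides fail. Otherwise let $p$ be the highest index at which $x$ and $y$ differ, and let $i=p\bmod 6$. For $j\ne i$ we have $x^{(i)}\oplus y^{(i)}\ge2^p>x^{(j)}\oplus y^{(j)}$. So $i$ is the only index that can satisfy the condition, and it does so iff $x^{(i)}<y^{(i)}$. This holds iff digit $p$ of $y$ is 1, that is, iff $x<y$. □

**Proposition 4.** *There are a number $L$ and a map $note$ from $\mathbb N$ to valid quadruples with the following property. For every finite interval $J\subseteq\mathbb N$ with $|J|\ge L$, every valid quadruple whose entries are coordinates of members of $J$ equals $note(z)$ for some $z\in J$.*

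*Proof.* For $m\ge45$, an *$m$-block* is an interval $[b\cdot64^m,(b+1)\cdot64^m)$. Its members differ only in their lowest $6m$ digits, so each of the six coordinates takes $2^m$ values on it.

The *surroundings* of an $m$-block consist of the block and the at most 128 nearest $m$-blocks on each side. At most $257\cdot6\cdot2^m<2^{m+11}$ coordinate values occur there, and they form fewer than $2^{4m+44}$ quadruples.

Reserve for an $m$-block those of its members that are odd multiples of $2^m$. There are $2^{5m-1}\ge2^{4m+44}$ of them, and no number is reserved for two blocks, whether of equal or different sizes. Define $note$ on the reserved numbers of each block so that it takes as values all valid quadruples over the coordinates of the surroundings. Give all remaining numbers the valid quadruple $(0,1,0,0)$.

Let $L=2\cdot64^{45}$. If $|J|\ge L$, choose $m\ge45$ with $2\cdot64^m\le|J|<128\cdot64^m$. Then $J$ contains an $m$-block and lies within its surroundings. □

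Fix a width $e$. We use a binary symbol $\mathsf{Next}$ and a symbol $\mathsf{Cell}$ of arity $11+e$. In a fact $\mathsf{Cell}(a,\vec c,\vec n,\vec p)$, we call $a$ a *cell*, the six constants $\vec c$ its *coordinates*, the four constants $\vec n$ its *note*, and the $e$ constants $\vec p$ its *payload*. We use the abbreviations

$$cell(x):=\exists\vec u\,\mathsf{Cell}(x,\vec u),\qquad step(x,y):=cell(x)\wedge\mathsf{Next}(x,y)\wedge cell(y).$$

A *path* is a nonempty sequence of distinct cells in which consecutive members are linked by $\mathsf{Next}$. A database is *functional* if no two $\mathsf{Cell}$-facts and no two $\mathsf{Next}$-facts share their first argument, and there is no fact $\mathsf{Next}(a,a)$. In a functional database there is at most one path from $a$ to $b$. The payloads along a path then form a data word of width $e$, called the *payload of the path*.

**Definition 3.** Regard natural numbers as constants. For a data word $w=w_0\dots w_{N-1}$ of width $e$, let

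$$D_w=\{\mathsf{Cell}(x,x^{(0)},\dots,x^{(5)},note(x),w_x):x<N\}\cup\{\mathsf{Next}(x,x+1):x<N-1\}.$$

## 4 Limits of the characterization

We can now state the main theorem. Here $\mathsf{Goal}$ is a nullary relation symbol.

**Theorem 5.** *From any first-order sentence $\theta$ about data words of width $e$, one can compute a Datalog$^{\neq}$ set $\Sigma_\theta$ and a first-order formula $path(x,y)$ such that all the following hold.*

1. *$\Sigma_\theta$ is fully rewritable.*
2. *For every data word $w$ of width $e$ and every $D\subseteq D_w$, we have $D\cup\Sigma_\theta\models\mathsf{Goal}$ iff the payload of some path of $D$ satisfies $\theta$.*
3. *Let $D$ be any database over $sch(\Sigma_\theta)$ with $\mathsf{Goal}\notin\Sigma_\theta(D)$. Then $D$ is functional, $step$ is acyclic, and no path has a payload satisfying $\theta$. The formula $path(a,b)$ holds iff there is a path from $a$ to $b$. In $\Sigma_\theta(D)$, the relations $\mathsf{Cell}$ and $\mathsf{Next}$ are as in $D$, and $\mathsf{Neq}$ is inequality on $adom(D)$.*

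The proof is given in Section 5. We first derive its consequences. Let $\mathcal D=\{\mathsf{Cell},\mathsf{Next}\}$ and $\mathcal Q=\{\mathsf{Goal}\}$.

### 4.1 Derivation depth and quantifier alternation

**Theorem 6.** *There is a fully rewritable Datalog$^{\neq}$ set $\Sigma$ such that no finite set of DEDs defining the same ontology over $(\mathcal D,\mathcal Q)$ has BDD for $\mathsf{Goal}$ over $\mathcal D$.*

*Proof.* Use the letters $\triangleright,\circ,\triangleleft$. Let $\theta$ say that the first letter is $\triangleright$ and the last is $\triangleleft$, and take $\Sigma=\Sigma_\theta$. For $w=\triangleright\circ\dots\circ\triangleleft$, the only factor satisfying $\theta$ is $w$ itself. By Theorem 5(2), $\mathsf{Goal}$ follows from $D_w$ and from no proper subset of $D_w$. These databases are arbitrarily large, so Lemma 1 excludes BDD for every set defining the same ontology. □

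The competing sets in Theorem 6 may use any auxiliary symbols, existential quantifiers and disjunctions. They need not be fully rewritable.

**Theorem 7.** *For every $n$ there is a fully rewritable Datalog$^{\neq}$ set under which $\mathsf{Goal}$ has no prenex rewriting with at most $n$ quantifier blocks, even over $\mathcal D$.*

*Proof.* Take $d$ from (C1) for depth $n+2$. Positions carry a letter from $\{\triangleright,\triangleleft,0,1\}$ and $d$ further attributes, numbered $1,\dots,d$. Let $\theta$ say that the first letter is $\triangleright$, the last is $\triangleleft$, and

$$\exists z_1\forall z_2\exists z_3\cdots Q z_d\ \exists z\,\Big(z\text{ has letter }1\wedge\bigwedge_{j=1}^d z.j=z_j.j\Big),$$

where $z_1,\dots,z_d$ are quantified alternately and range over the positions with letter 0 or 1.

Given bits $X=(X_{\vec\imath})$ indexed by $\{0,\dots,m-1\}^d$, form a word $w$ as follows. It begins with $\triangleright$ and ends with $\triangleleft$, both with further attributes 0. In between it has one position for each $\vec\imath$, in lexicographic order, with letter $X_{\vec\imath}$ and further attributes $\vec\imath$. By Theorem 5(2), $D_w\cup\Sigma_\theta\models\mathsf{Goal}$ iff the formula in (C1) is true on $X$.

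For fixed $m$, the active domain of $D_w$ does not depend on $X$ and has size polynomial in $m$. The presence of any given fact is either independent of $X$ or equivalent to one literal. A prenex rewriting with at most $n$ blocks would therefore give circuits of depth at most $n+2$ and polynomial size, contradicting (C1). □

### 4.2 Recognizing rewritability

For sets of Datalog rules, full rewritability is semi-decidable. By the theorem of Ajtai and Gurevich [1994], it holds iff some fixed number of rounds always reaches the closure. For a given number of rounds, this is a containment test for unions of conjunctive queries. Adding rule (1) changes the situation.

**Theorem 8.** *Deciding whether a Datalog$^{\neq}$ set is fully rewritable is $\Sigma^0_2$-complete.*

*Proof.* By Proposition 2, full rewritability says that there exist finitely many sentences that are correct on all databases. Correctness on one database is decidable, so the problem is in $\Sigma^0_2$.

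For hardness we reduce from the $\Sigma^0_2$-complete problem of whether a deterministic Turing machine $M$ halts on only finitely many inputs [Soare, 1987]. We assume unary inputs and a one-way infinite tape.

**The sentence.** Positions carry a letter and two further attributes, an *offset* and a *tag*. The letters include descriptions of tape cells, with an optional state and a flag for the start of a configuration. There are also a dummy letter and two letters $\#_0,\#_1$, whose positions are called *marks*.

A *history* is a data word that splits at the flags into $c_0,\dots,c_t$ such that:

- $c_0$ spells an initial configuration, listing the input and one blank cell;
- $c_{i+1}$ spells the successor of $c_i$ and lists one more cell;
- $c_t$ is the only halting configuration;
- the offsets within each $c_i$ are distinct, and their sequence is a prefix of that of $c_{i+1}$.

Being a history is first-order expressible. Equal offsets match the cells of consecutive configurations, and the remaining conditions are local. A history exists for an input iff $M$ halts on it. Its length is determined by the input and exceeds the input length. Thus $M$ halts on finitely many inputs iff the lengths of histories are bounded.

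Call a data word *admissible* if the following hold:

- distinct marks have distinct tags;
- the factor strictly between any two consecutive marks is a history;
- each such factor contains, among its tags, the tag of every mark in the word.

Let $\theta$ say that the word is not admissible.

**The rules.** Extend $\Sigma_\theta$ to $\Sigma_M$ using two new unary symbols $\mathsf{Par}_0,\mathsf{Par}_1$. For $b\in\{0,1\}$ and each letter $\sigma$, add

$$\mathsf{Par}_b(y),\ step(y,y'),\ \lambda_\sigma(y')\to\mathsf{Par}_{b'}(y'),\qquad\mathsf{Goal},\mathsf{Dom}(y)\to\mathsf{Par}_b(y),$$

where $b'=1-b$ if $\sigma=\#_1$ and $b'=b$ otherwise. The test $\lambda_\sigma(y')$ for letter $\sigma$ uses a $\mathsf{Cell}$-atom, repeated variables and $\mathsf{Neq}$, with one rule for each bit pattern assigned to $\sigma$. The new rules do not affect the old relations. These remain first-order definable, after relativizing to the constants that occur in facts over $sch(\Sigma_\theta)$.

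**Bounded histories.** Suppose all histories have length at most $T$, where $T\ge1$. Then every admissible word has at most $T$ marks.

If $\mathsf{Goal}\in\Sigma_M(D)$, the closure of $\mathsf{Par}_b$ consists of $\mathsf{Dom}$ and the constants listed in $\mathsf{Par}_b$ by $D$. Otherwise Theorem 5(3) applies, so every path has at most $T$ marks. In this case $\mathsf{Par}_b(y)$ is in the closure iff it is in $D$, or $D$ contains some $\mathsf{Par}_c(y_0)$ such that $path(y_0,y)$ holds and the number of letters $\#_1$ after $y_0$ on that path is congruent to $b-c$ modulo 2.

The cells of that path are defined by $path(y_0,u)\wedge path(u,y)$, and counting up to $T$ is first-order expressible. So is the distinction between the two cases. By Proposition 2, $\Sigma_M$ is fully rewritable.

**Unbounded histories.** Suppose there are histories of arbitrarily large length $T$. For such a $T$ and bits $X_1,\dots,X_T$, let $w$ consist of a dummy position followed by the marks $\#_{X_1},\dots,\#_{X_T}$, with a copy of the history between consecutive marks. Give tag $j$ to the $j$-th mark and to the $j$-th position of each copy. Take all other attributes from $\{0,\dots,T\}$, with offsets and tags independent of the bits.

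The word has length $T^2+1$, and all its factors are admissible. By Theorem 5(2), the closure of $D_w\cup\{\mathsf{Par}_0(0)\}$ does not contain $\mathsf{Goal}$. Hence it contains $\mathsf{Par}_1(T^2)$ iff $X_1+\dots+X_T$ is odd.

As in the proof of Theorem 7, a formula defining the closure of $\mathsf{Par}_1$ would give parity circuits of constant depth and size polynomial in $T$ for infinitely many $T$. This contradicts (C2), so $\Sigma_M$ is not fully rewritable. □

**Corollary 9.** *No algorithm, given a fully rewritable Datalog$^{\neq}$ set $\Sigma$ and a BCQ, always outputs a rewriting over $sch(\Sigma)$, even if it may behave arbitrarily on other inputs. Nor is the length of a shortest such rewriting bounded by a computable function of the sizes of $\Sigma$ and the query.*

*Proof.* Given such an algorithm, a set would be fully rewritable iff the algorithm halts on all its basic queries and all outputs are correct. This is a conjunction of a $\Sigma^0_1$ condition and a $\Pi^0_1$ condition. Given a computable bound, only finitely many candidate rewritings would need checking, which is a $\Pi^0_1$ condition. In both cases the problem would be in $\Pi^0_2$, contradicting Theorem 8. □

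## 5 Proof of the main theorem

Fix $\theta$, and let $L$ be the constant from Proposition 4.

### 5.1 General idea of the proof

We call a database regular if, among other conditions, every path describes its own order through its notes and no outside cell appears to lie between its ends. In a regular database, reachability is first-order definable. Regularity is itself first-order definable, because it can be checked by induction on the length of paths.

The rules derive $\mathsf{Goal}$ from every irregular database, and $\mathsf{Goal}$ makes all facts true. Apart from this and the computation of $\mathsf{Dom}$ and $\mathsf{Neq}$, the only recursion moves one argument along $step$. On a regular database such a recursion is first-order definable wherever it starts. So auxiliary facts in the database do no harm.

### 5.2 Regular databases

Let $noted(\vec n)$ say that some $\mathsf{Cell}$-fact has note $\vec n$. Let $near(x,y)$ say that $x$ is a cell and $y$ is reached from $x$ by fewer than $L$ steps, possibly none. Define $le(x,y)$ as

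$$near(x,y)\ \vee\ \exists\vec c\,\vec d\,\vec u\,\vec v\,\Big(\mathsf{Cell}(x,\vec c,\vec u)\wedge\mathsf{Cell}(y,\vec d,\vec v)\wedge\bigvee_{i<6}\bigwedge_{j<6}noted(c_i,d_i,c_j,d_j)\Big),$$

where $\vec c$ and $\vec d$ occupy the coordinate positions. This formula is existential positive, so it is preserved when facts are added. It holds only between cells.

For a path $W$, let $D[W]$ consist of the $\mathsf{Cell}$-facts of its members and the $\mathsf{Next}$-facts from each member to the next.

**Definition 4.** A database $D$ is *regular* if it is functional and every path $W=a_0\dots a_\ell$ satisfies:

- **(R1)** $D[W]\models le(a_i,a_j)$ whenever $i\le j$;
- **(R2)** every $y$ with $D\models le(a_0,y)\wedge le(y,a_\ell)$ lies on $W$;
- **(R3)** the payload of $W$ does not satisfy $\theta$.

Regularity depends only on the $\mathsf{Cell}$- and $\mathsf{Next}$-facts. In a functional database, the coordinates, notes and payloads along $W$ form a data word of width $10+e$, called the *word of $W$*. Condition (R1) says that any positions $i\le j$ of this word have distance less than $L$ or satisfy the condition on notes within the word. Hence there is a first-order sentence $\chi$ that holds in the word of $W$ iff (R1) or (R3) fails for $W$.

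Let $I(a,b)=\{y:le(a,y)\wedge le(y,b)\}$. We define $path(a,b)$ to be the first-order statement that $le$ linearly orders $I(a,b)$ with least element $a$ and greatest element $b$, and that $\mathsf{Next}$ links consecutive elements of this order.

**Proposition 10.**

1. *If $D$ is functional and $path(a,b)$ holds, then $I(a,b)$, ordered by $le$, is the unique path from $a$ to $b$.*
2. *If $D$ is regular, then $step$ is acyclic, and $path(a,b)$ holds iff there is a path from $a$ to $b$.*
3. *Some first-order sentence $reg$ holds exactly in the regular databases.*

*Proof.* For 1, the set $I(a,b)$ is finite, so listing it in order gives a path. Uniqueness follows from functionality.

For 2, condition (R2) for one-cell paths says that $le$ is antisymmetric. A $step$-cycle would contain two distinct cells with paths in both directions, contradicting (R1) and antisymmetry. Now let $W$ be a path from $a$ to $b$. By (R1) and (R2), its cells are exactly $I(a,b)$. On these cells $le$ contains the order of $W$, and by antisymmetry it equals that order. So $path(a,b)$ holds. The converse is Statement 1.

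For 3, let $\chi^{a,b}$ be obtained from $\chi$ by restricting its quantifiers to $I(a,b)$, reading $\le$ as $le$, and reading attributes from $\mathsf{Cell}$. Let $reg$ state that the database is functional and that

$$\forall a\,\big(cell(a)\to path(a,a)\big),$$
$$\forall a\,b\,b'\,\big(path(a,b)\wedge step(b,b')\to path(a,b')\big),$$
$$\forall a\,b\,\big(path(a,b)\to\neg\chi^{a,b}\big).$$

Regular databases satisfy $reg$ by Statements 1 and 2. Conversely, assume $reg$, and let $W$ be a path from $a$ to $b$. Induction on its length gives $path(a,b)$. By Statement 1, $W$ is $I(a,b)$ ordered by $le$, which gives (R2). The last displayed sentence then gives (R1) and (R3). □

### 5.3 Detecting irregular databases

We now list the rules of $\Sigma_\theta$. An existential positive formula in a body abbreviates one rule for each of its disjuncts, with equalities removed by identifying variables.

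**Local conditions.** We include rule (1) and the following rules, for every relation symbol $R$ of $\Sigma_\theta$ and all argument positions $i$:

$$R(\vec x)\to\mathsf{Dom}(x_i),\qquad\mathsf{Neq}(x,x)\to\mathsf{Goal},\tag{2}$$
$$\mathsf{Cell}(x,\vec u),\mathsf{Cell}(x,\vec v),\mathsf{Neq}(u_i,v_i)\to\mathsf{Goal},\tag{3}$$
$$\mathsf{Next}(x,y),\mathsf{Next}(x,z),\mathsf{Neq}(y,z)\to\mathsf{Goal},\qquad\mathsf{Next}(x,x)\to\mathsf{Goal}.\tag{4}$$

**Outside cells.** The atom $\mathsf{Off}(x,z,y)$ is intended to say that there is a path from $x$ to $y$ avoiding $z$:

$$cell(x),\mathsf{Neq}(x,z)\to\mathsf{Off}(x,z,x),\tag{5}$$
$$\mathsf{Off}(x,z,y),step(y,y'),\mathsf{Neq}(y',z)\to\mathsf{Off}(x,z,y'),\tag{6}$$
$$\mathsf{Off}(x,z,y),le(x,z),le(z,y)\to\mathsf{Goal}.\tag{7}$$

**Evaluating $\chi$.** We first compute reachability:

$$cell(x)\to\mathsf{Reach}(x,x),\qquad\mathsf{Reach}(x,y),step(y,y')\to\mathsf{Reach}(x,y').\tag{8}$$

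Write $\chi$ as $Q_1z_1\cdots Q_rz_r\,\mu$, with $r\ge1$ and $\mu$ in disjunctive normal form. For $0\le j\le r$, the atom $\mathsf P_j(s,t,z_1,\dots,z_j)$ has the following intended meaning: there is a path from $s$ to $t$ containing $z_1,\dots,z_j$, and these positions satisfy $Q_{j+1}z_{j+1}\cdots Q_rz_r\,\mu$ in its word.

For each disjunct of $\mu$ we add a rule with head $\mathsf P_r(s,t,z_1,\dots,z_r)$. Its body contains $\mathsf{Reach}(s,z_i)$, $\mathsf{Reach}(z_i,t)$ and $\mathsf{Cell}(z_i,\vec u_i)$ for every $i$. The literals of the disjunct are translated as follows:

- $z_i\le z_j$ becomes $\mathsf{Reach}(z_i,z_j)$;
- its negation becomes $\mathsf{Reach}(z_j,z_i),\mathsf{Neq}(z_i,z_j)$;
- an equality of attributes is expressed by identifying the corresponding variables;
- its negation becomes a $\mathsf{Neq}$-atom on those variables.

Let $\vec x=(s,t,z_1,\dots,z_{j-1})$. If $Q_j=\exists$, we add $\mathsf P_j(\vec x,z)\to\mathsf P_{j-1}(\vec x)$. If $Q_j=\forall$, we add

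$$\mathsf P_j(\vec x,s)\to\mathsf{All}_j(\vec x,s),\qquad\mathsf{All}_j(\vec x,t)\to\mathsf P_{j-1}(\vec x),\tag{9}$$
$$\mathsf{All}_j(\vec x,y),step(y,y'),\mathsf P_j(\vec x,y')\to\mathsf{All}_j(\vec x,y').\tag{10}$$

Thus $\mathsf{All}_j(\vec x,y)$ is intended to say that there is a path from $s$ to $y$ all of whose cells satisfy $\mathsf P_j(\vec x,\cdot)$. Finally we add $\mathsf P_0(s,t)\to\mathsf{Goal}$.

Let $\Sigma^-$ consist of all the rules so far. We obtain $\Sigma_\theta$ by adding, for every relation symbol $R$,

$$\mathsf{Goal},\mathsf{Dom}(x_1),\dots,\mathsf{Dom}(x_k)\to R(x_1,\dots,x_k).\tag{11}$$

This is a Datalog$^{\neq}$ set, and it is computable from $\theta$. If $\mathsf{Goal}\in\Sigma^-(D)$, then $\Sigma_\theta(D)$ consists of all facts over $adom(D)$. Otherwise $\Sigma_\theta(D)=\Sigma^-(D)$.

**Proposition 11.** *Let $D$ be a database over $sch(\Sigma_\theta)$.*

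1. *If $D$ is not regular, then $\mathsf{Goal}\in\Sigma^-(D)$.*
2. *If $D$ is regular and has only $\mathsf{Cell}$- and $\mathsf{Next}$-facts, then $\mathsf{Goal}\notin\Sigma^-(D)$.*

*Proof.* For 1, if $D$ is not functional then (3) or (4) applies. Suppose it is functional. Every $\mathsf{Reach}$- or $\mathsf{Off}$-atom whose intended meaning is true is derived, by induction along the path. Downward induction on $j$ gives the same for $\mathsf P_j$; in the universal case, (9) and (10) traverse the path from $s$ to $t$. Since the rules are monotone, auxiliary facts in $D$ cannot block these derivations.

If (R2) fails for some path, then (7) applies. If (R1) or (R3) fails for a path from $a$ to $b$, then its word satisfies $\chi$, so $\mathsf P_0(a,b)$ is derived. In both cases we obtain $\mathsf{Goal}$.

For 2, the relation $\mathsf{Neq}$ in $\Sigma^-(D)$ is inequality. By Proposition 10(2), $step$ is acyclic. So every walk along $step$ is a path, and it is the only path between its ends. It follows that $\mathsf{Reach}$ and $\mathsf{Off}$ have exactly their intended meanings. In particular, $\mathsf{Reach}(s,z)\wedge\mathsf{Reach}(z,t)$ says that $z$ lies on the path from $s$ to $t$.

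Hence $\mathsf P_r$ has its intended meaning, and by downward induction so do all $\mathsf{All}_j$ and $\mathsf P_j$. As $D$ is regular, no rule with head $\mathsf{Goal}$ applies. □

### 5.4 Defining the closure

**Proposition 12.** *Every relation of $\Sigma_\theta(D)$ is defined by a fixed first-order formula in all databases $D$ over $sch(\Sigma_\theta)$.*

*Proof.* We first construct formulas $R^*$ that define the relations of $\Sigma^-(D)$ whenever $D$ is regular. The relations $\mathsf{Cell}$ and $\mathsf{Next}$ are unchanged, $\mathsf{Dom}$ is $adom(D)$, and $\mathsf{Neq}^*(x,y)$ is $x\ne y\vee\mathsf{Neq}(x,y)$. Order the remaining symbols after these as

$$\mathsf{Reach},\ \mathsf{Off},\ \mathsf P_r,\ \mathsf{All}_r,\ \mathsf P_{r-1},\ \dots,\ \mathsf{All}_1,\ \mathsf P_0,\ \mathsf{Goal},$$

omitting $\mathsf{All}_j$ when $Q_j=\exists$. Every rule with head symbol $S$ in this list has only earlier symbols in its body, with at most one exception. The exception has the form

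$$S(\vec x,y),\ step(y,y'),\ \gamma(\vec x,y')\to S(\vec x,y'),$$

where $\gamma$ is empty or is an atom over an earlier symbol.

Assume the earlier relations have been defined. Then a first-order formula $base_S$ says that an $S$-fact belongs to $D$ or is produced by a non-exceptional rule. If there is no exceptional rule, put $S^*=base_S$. Otherwise let $S^*(\vec x,y)$ be

$$base_S(\vec x,y)\ \vee\ \exists y_0\Big(base_S(\vec x,y_0)\wedge path(y_0,y)\wedge\forall u\in I(y_0,y)\,\big(u\ne y_0\to\gamma^*(\vec x,u)\big)\Big).$$

The exceptional rule carries a base fact along a $step$-walk for as long as $\gamma$ holds. By Proposition 10, a nonempty walk from $y_0$ to $y$ is the path $I(y_0,y)$, and such paths are exactly those described by $path$. Hence $S^*$ is correct. This argument makes no assumption about the auxiliary facts in $D$.

Now let $D$ be arbitrary. By Propositions 10(3) and 11(1), we have $\mathsf{Goal}\in\Sigma^-(D)$ iff $D\models\neg reg\vee\mathsf{Goal}^*$. So the relation $R$ of $\Sigma_\theta(D)$ is defined by

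$$\neg reg\ \vee\ \mathsf{Goal}^*\ \vee\ R^*(\vec x).\qquad\square$$

*Proof of Theorem 5.* Statement 1 follows from Propositions 2 and 12.

For Statement 2, let $D\subseteq D_w$. Then $D$ is functional and its paths are intervals of natural numbers. All notes are valid, so by Lemma 3, $le(x,y)$ implies $x\le y$. This gives (R2).

For (R1), let $x\le y$ lie on a path $W$. If $y-x<L$, then $near(x,y)$ holds in $D[W]$. Otherwise $W$ has more than $L$ cells. Lemma 3 gives six valid quadruples witnessing $x<y$, and by Proposition 4 each is the note of a cell of $W$. So $le(x,y)$ holds in $D[W]$.

Thus $D$ is irregular iff (R3) fails for some path. Proposition 11 now gives Statement 2.

For Statement 3, suppose $\mathsf{Goal}\notin\Sigma_\theta(D)$. Then $\Sigma_\theta(D)=\Sigma^-(D)$, so $\mathsf{Cell}$ and $\mathsf{Next}$ are unchanged. By (1) and (2), $\mathsf{Neq}$ is inequality. By Proposition 11(1), $D$ is regular, and the remaining claims follow from Definition 4 and Proposition 10(2). □

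## 6 Related work and discussions

The closest earlier work is that of Ajtai and Gurevich [1994]. They proved that first-order definable Datalog queries are bounded, and gave counterexamples for Datalog with negation and with inequalities. These concern the usual semantics, in which intensional relations start empty. Theorem 6 gives a counterexample in the uniform setting, where every relation may be initialized and every relation of the closure must be definable. Uniform boundedness of plain Datalog is undecidable [Gaifman *et al.*, 1993], though semi-decidable. With inequalities, Theorem 8 places full rewritability one level higher.

Dawar and Sankaran [2021] showed that first-order properties of finite structures that are closed under extensions, and definable in Datalog with negation, lie in no fixed prefix class. Theorem 7 obtains such a hierarchy with inequality as the only form of negation, and with definable closures on all inputs. Zhang *et al.* [2020] proved that there is no universal language for first-order rewritable ontologies. Their languages come with computable rewriting functions. By Corollary 9, such a function need not exist even under a promise of full rewritability.

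Several ingredients of our proof are borrowed. Using a linear order to make a successor path first-order definable goes back to Tait [1959] and to Gurevich and Shelah [Gurevich, 1984]. Evaluating universal quantifiers by walking along a successor relation is standard [Papadimitriou, 1985]. Our coordinates come from the Z-order curve [Morton, 1966], and Lemma 3 is essentially the exclusive-or comparison used by Chan [2002]. The plane-filling tiles of Kari [1994] also force structure on every long stretch of a path. Rule (11) adapts the way Zhang *et al.* [2016] neutralize unwanted models. What we add is the distribution of notes in Proposition 4 and its enforcement by a recursion that the notes themselves make definable.

Equality cannot be avoided in our examples. Ontologies defined by equality-free DEDs are closed under homomorphisms [Zhang *et al.*, 2016], so by the theorem of Rossman [2008] their rewritings can be taken to be unions of conjunctive queries. We have not tried to minimize the constant $L$ or the arities, and the rule sets are very large. It would be interesting to find the least arity at which full rewritability and bounded derivation depth separate.
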